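# One Gradient per Bit: Online Smooth Convex Optimization with Hidden Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for online convex optimization usually charge for the distance that the minimizer travels, even when it travels predictably. We show that in the long run only unpredictability has to be paid for. We consider smooth convex objectives on a compact convex set, whose gradients are Lipschitz in a hidden, bounded parameter. We give an algorithm that knows neither the form of the objective nor the parameter process, and sees only exact gradients of the current objective. For every stationary process with entropy rate $h$ bits, it solves each round to any prescribed accuracy with a long-run expected average of at most $1+h$ gradient calls per round. This bound does not depend on the dimension, the conditioning, the accuracy or the path length. Conversely, for every finite-valued stationary process and every sufficiently fine accuracy, some family of objectives forces $h-\log_2(h+1)-1$ gradient calls per round, and $h-1$ if the process is i.i.d. The first algorithm comes with no useful rate of convergence. When past objectives can be re-evaluated, a second algorithm competes on arbitrary sequences with every probabilistic model of blocks of a fixed length. Its burn-in is polynomial in the inverse accuracy and in a covering number of the parameter set.

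## I. Introduction

In online convex optimization (OCO), a player picks a point $x_t$ in a convex set $\mathcal X$ at each time $t$ and pays a convex loss $f_t(x_t)$. When the losses change, the player is commonly judged by the dynamic regret

$$\mathbf{Reg}_D=\sum_{t=1}^T\Big(f_t(x_t)-\min_{x\in\mathcal X}f_t(x)\Big).$$

Time-varying optimization asks the companion question of how many gradient calls per round are needed to keep every term small.

Ravier and Tarokh [1] studied *parametrizable* objectives $f_t=f(\cdot,\theta_t)$. They asked what a good prediction of $\theta_t$ is worth to a player who cannot afford to solve each round from scratch, and whether the predictor can be learned during descent. Their bounds improve with the quality of the predictions, but retain the path length of the minimizers even when the predictions are perfect. For a parameter that alternates between two values with different minimizers, these bounds are linear in $T$.

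We answer both questions in terms of gradient calls: *each bit by which a probabilistic model is surprised costs at most one additional call*. This remains true when the parameter is never revealed and cannot be identified from gradients. Asymptotically, it remains true when neither $f$ nor the model is known.

For convex objectives whose gradients are Lipschitz in $x$ and in $\theta$, our main results are the following.

- Given $f$ and a probabilistic model of the parameters, the number of calls that fail to certify near-optimality is at most the log-loss of the model (Theorem 1).
- Knowing neither, one algorithm matches every model of finite blocks, in expectation and up to $o(T)$. For stationary parameters it asymptotically uses at most $1+h$ calls per round (Theorem 2). With one call per round, zero entropy gives sublinear expected dynamic regret (Corollary 1).
- If past objectives can be re-evaluated, there are finite-time bounds that do not involve the dimension of $\mathcal X$. Their overhead is polynomial for a fixed block length (Theorem 3).
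- In the worst case over families, the price of one gradient per bit is optimal. For finite-valued i.i.d. parameters and fine accuracy, the optimal number of calls per round lies between $h-1$ and $h+1$ (Theorem 4).

Section II reviews earlier work and states our assumptions. Section III treats a given model, and Section IV learns the model during descent. Section V gives lower bounds and Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Regularities and Earlier Work

The standard regularities for dynamic regret are the path length $\mathcal P^*=\sum_t\|x_t^*-x_{t+1}^*\|$ of the minimizers and its squared version [2], [3], [4]. Hall and Willett [5] measure motion relative to given dynamical models. The bound of [1] combines $\mathcal P^*$ with the prediction error $P^\theta=\sum_t\|\theta_t-\hat\theta_t\|$.

When the parameter is observed, one can retrieve a stored solution for a nearby parameter [6]. For hidden parameters, Bianchin and Van Scoy [7] obtain local exact tracking from a known form of the gradient and known dynamics. Tripathi, Pasqualetti and Raissi [8] learn linear dynamics from noisy gradients, for a known objective that is linear in the parameter and under persistent excitation. Srinivas and Blum [9] treat the solver as a black box and, without side information, pay a factor $N$ to compete with $N$ warm starts. They assume only that solutions cluster. We assume that objectives cluster, and pay $\log_2N$ additional calls per round.

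Our regularity is information-theoretic, in the spirit of self-improving algorithms [10] and of data-rate theorems in control [11]. We know of no earlier bound of this type for the gradient complexity of general smooth convex families.

The halving principle that we use is classical [12], [13], and the difficulty is to find a query that halves. The closest precedents are Nowak's connectivity argument for binary responses [14], and the balanced points and centerpoints used to compute fixed points of contractions [15], [16]. The latter shrink a set of candidate *solutions* and give bounds that depend on the dimension. We halve a set of candidate *objectives*.

### B. Theoretical Assumptions

Let $\mathcal X\subset\mathbb R^n$ be compact and convex with diameter $D>0$, and let $\Theta\subset\mathbb R^m$ be compact. We write $\log$ for $\log_2$.

**Assumption 1.** For every $\theta\in\Theta$, the function $f(\cdot,\theta)$ is convex on $\mathbb R^n$ and has an $L$-Lipschitz gradient.

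**Assumption 2.** There is a $C_\theta>0$ such that $\|\nabla_xf(x,\theta)-\nabla_xf(x,\theta')\|\le C_\theta\|\theta-\theta'\|$ for all $x\in\mathcal X$ and $\theta,\theta'\in\Theta$.

Unlike [1], we do not need strong convexity. Define

$$\Phi_\theta(x)=\Pi_{\mathcal X}\big(x-\nabla_xf(x,\theta)/L\big),\qquad d(\theta,\theta')=\frac{C_\theta}{L}\|\theta-\theta'\|.$$

The projection and the gradient step are nonexpansive, so

$$\|\Phi_\theta(x)-\Phi_{\theta'}(x')\|\le\|x-x'\|+d(\theta,\theta').\tag{1}$$

For $y=\Phi_\theta(x)$ and every $z\in\mathcal X$, the usual projected gradient inequality gives

$$f(y,\theta)-f(z,\theta)\le L\langle x-y,x-z\rangle-\tfrac L2\|x-y\|^2\le LD\|x-y\|.\tag{2}$$

Let $N(\delta)$ be the least number of sets of $d$-diameter at most $\delta$ that cover $\Theta$. If $\Theta$ lies in a ball of $d$-radius $R$, then $N(\delta)\le(1+4R/\delta)^m$.

### C. Protocol and the Surprise Regularity

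Fix an accuracy $0<\varepsilon\le D$. In round $t$, a *call* at $x\in\mathcal X$ returns $\nabla_xf(x,\theta_t)$, and hence the *response* $y=\Phi_{\theta_t}(x)$. The call is a *hit* if $\|y-x\|\le\varepsilon$ and a *miss* otherwise. By (2), a hit certifies that $y$ is $LD\varepsilon$-optimal. Without prior information, reaching this error takes order $\sqrt{D/\varepsilon}$ calls in high dimension [17].

A round ends at its first hit or after $k$ calls, where $k\in\{1,2,\dots,\infty\}$ is a given cap. The case $k=1$ is OCO with gradient feedback. In the case $k=\infty$ every round is solved, and the number of calls is $T$ plus the number of misses. The parameters are never revealed, and they do not depend on the player's random choices.

**Definition 1.** A *model* is a probability measure $Q$ on $\Theta^b$ for some block length $b$. For $v\in\Theta^b$ let $B_\delta(v)=\{u\in\Theta^b:\max_jd(u_j,v_j)\le\delta\}$. When $b$ divides $T$, cut $\theta_1,\dots,\theta_T$ into consecutive blocks $\theta^{(s)}$. The *surprise* of $Q$ at resolution $\delta$ is

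$$\mathcal S_\delta(Q)=\sum_{s=1}^{T/b}\log\frac1{Q(B_\delta(\theta^{(s)}))}.$$

For a stationary process, put

$$h_\delta=\inf_{b,Q}\frac1b\,\mathbb E\log\frac1{Q(B_\delta(\theta_1,\dots,\theta_b))},\qquad h=\sup_{\delta>0}h_\delta .$$

The quantity $h_\delta$ is a form of the epsilon-entropy rate [18]. Taking $Q$ to be the true law shows that it is at most the entropy rate of any finite quantization with cells of diameter at most $\delta$. Hence $h_\delta\le\log N(\delta)$, and $h$ is at most the Kolmogorov–Sinai entropy. For a finite-valued process, $h$ is the Shannon entropy rate.

## III. Theoretical Results for Descent with a Given Model

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $f$ and a model $Q$ on $\Theta^T$ be given. For every cap $k$ and every parameter sequence, Algorithm 1 below makes at most $\mathcal S_{\varepsilon/6}(Q)$ misses.*

In particular, an unknown member of any known family of $N$ smooth convex functions can be minimized to any accuracy with $1+\log N$ gradient calls.

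Let $\mu$ be a probability measure on $\Theta$ and let $\rho>0$. Call $y\in\mathcal X$ a *majority answer of radius $\rho$* at $x$ if

$$\mu\{u:\|\Phi_u(x)-y\|\le\rho\}>\tfrac12 .$$

Call it *far* if also $\|y-x\|>\varepsilon-\rho$. Any two majorities have a parameter in common. Therefore, by (1), majority answers $y$ at $x$ and $y'$ at $x'$ satisfy

$$\|y-y'\|\le\|x-x'\|+2\rho.\tag{3}$$

Thus the majority behaves almost like a single nonexpansive map, although its members change from point to point. It must either break up somewhere or have an approximate fixed point.

Fix a finite set $Z\subset\mathcal X$ such that the open balls of radius $\varepsilon/12$ about its points cover $\mathcal X$.

**Lemma 1.** *For every $\mu$, some $z\in Z$ has no far majority answer of radius $\varepsilon/4$.*

*Proof.* Suppose that every $z\in Z$ has a majority answer $y_z$ with $\|y_z-z\|>3\varepsilon/4$. Let $\phi_z(x)$ be proportional to $\max(0,\varepsilon/12-\|x-z\|)$, normalized to sum to one over $Z$. The map $x\mapsto\sum_z\phi_z(x)y_z$ is a continuous self-map of $\mathcal X$, so by Brouwer's theorem it has a fixed point $x$.

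Choose $z$ with $\phi_z(x)>0$. Every $z'$ with $\phi_{z'}(x)>0$ lies within $\varepsilon/6$ of $z$, so (3) gives $\|y_z-y_{z'}\|\le2\varepsilon/3$. Averaging gives $\|y_z-x\|\le2\varepsilon/3$. Hence $\|y_z-z\|\le3\varepsilon/4$, a contradiction. ∎

> **Algorithm 1: Majority Descent**
>
> Set $W=\Theta^T$. In round $t$, repeat until the round ends:
> 1. Let $\mu$ be the law of $u_t$ when $u\sim Q(\cdot\mid W)$.
> 2. Call at the first point $z\in Z$ with the property in Lemma 1.
> 3. On a miss, round the response to a nearest $\bar y\in Z$, and replace $W$ by $\{u\in W:\|\Phi_{u_t}(z)-\bar y\|\le\varepsilon/4\}$.

*Proof of Theorem 1.* We may assume that the surprise is finite. By (1), and since $\varepsilon/6+\varepsilon/12=\varepsilon/4$, the set $W$ always contains $B_{\varepsilon/6}(\theta_1,\dots,\theta_T)$. After a miss we have $\|\bar y-z\|>11\varepsilon/12$, so $\bar y$ is not a majority answer at $z$. Each miss therefore multiplies $Q(W)$ by at most $1/2$. ∎

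Mixing a finite collection of models uniformly adds only the logarithm of their number to the bound for the best one. Point predictions fit in as well.

**Example 1.** Suppose that a prediction $\hat\theta_t\in\Theta$ is supplied before round $t$, and put $\delta=\varepsilon/6$. Let $U_j$ be uniform on a $\delta$-net of $\{u\in\Theta:d(u,\hat\theta_t)\le2^j\delta\}$ with at most $(1+2^{j+1})^m$ points. Let $Q_t=\sum_{j\ge0}2^{-j-1}U_j$. For the product of the $Q_t$, Algorithm 1 needs only $Q_t$ in round $t$. It makes

$$O\Big(m\sum_{t=1}^T\log\big(2+d(\theta_t,\hat\theta_t)/\varepsilon\big)\Big)$$

misses. Prediction errors enter logarithmically, and the path length does not enter.

Lemma 1 gives no efficient way to find its point. We can instead run a fixed-point method on the majority until no far majority answer remains. Let $J$ be the least positive integer with $(14J+29)D2^{-J-1}\le\varepsilon$, and put

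$$r=D2^{-J-1}=\Omega\Big(\frac{\varepsilon}{\log(2D/\varepsilon)}\Big),\qquad K=12\cdot2^J=O\Big(\frac D\varepsilon\log\frac{2D}\varepsilon\Big).$$

**Lemma 2.** *There is a deterministic procedure that queries at most $K$ points $x\in\mathcal X$ and receives answers $y\in\mathcal X$, with the following property. If every two query–answer pairs satisfy $\|y-y'\|\le\|x-x'\|+2r$, then some pair satisfies $\|y-x\|\le\varepsilon-r$.*

In particular, this procedure solves any round with $K$ calls. It uses the recursive regularization idea of [19], [20], and Lee [21] obtains a comparable logarithmic error floor for inexact evaluations of one nonexpansive map. We include a proof because majority answers are only known to satisfy the pairwise inequality (3).

## IV. Simultaneous Modeling and Descent with Hidden Parameters

### A. Learning from Current Gradients Alone

We now remove all knowledge of $f$, $\Theta$ and $Q$.

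**Theorem 2.** *There is a randomized algorithm, given only $\mathcal X,L,\varepsilon,k$ and calling only the current objective, with the following property. For every family satisfying Assumptions 1 and 2 and every model $Q$ of any block length $b$,*

$$\mathbb E[\text{misses in }T\text{ rounds}]\le\mathcal S_{\varepsilon/6}(Q)+o(T)$$

*as $T\to\infty$ through multiples of $b$. The $o(T)$ term may depend on the family and on $Q$, but not on the parameter sequence. Consequently, for every stationary parameter process,*

$$\limsup_{T\to\infty}\frac{\mathbb E[\text{misses in }T\text{ rounds}]}T\le h_{\varepsilon/6}\le h.$$

With $k=\infty$, every round is solved at a long-run expected cost of at most $1+h$ calls. With a finite cap, the long-run expected fraction of rounds without a hit is at most $h/k$.

The proof notes that Algorithm 1 is described by a finite table, and runs a bandit algorithm over all finite tables. It identifies the fundamental limit, but it is not efficient.

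**Example 2.** Let $\theta_{t+1}=F(\theta_t)$ for an unknown map $F:\Theta\to\Theta$ that is $\Lambda$-Lipschitz, with $\Lambda\ge1$. This covers autonomous differential equations with a Lipschitz vector field, sampled on a compact invariant set. Let $Q$ be uniform on the length-$b$ orbits of an $(\varepsilon/6)\Lambda^{-b}$-net of least size. Its surprise per block is at most $bm\log\Lambda+O(1)$ as $b\to\infty$. Hence at most $1+m\log\Lambda$ calls per round suffice asymptotically, from every initial condition and at every accuracy. If $F$ is a rotation, the bound is one call per round, however quickly the minimizer moves.

The same argument applies to dynamic regret. Let $G$ bound $\|\nabla_xf\|$ on $\mathcal X\times\Theta$.

**Corollary 1.** *There is a randomized OCO algorithm, given only $\mathcal X$ and $L$ and seeing one gradient per round at the point played, such that under Assumptions 1 and 2 every stationary process gives*

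$$\limsup_{T\to\infty}\mathbb E[\mathbf{Reg}_D]/T\le(G+LD)Dh.$$

*A finite-valued stationary process admits sublinear expected dynamic regret for every such family if and only if $h=0$.*

### B. Finite-Time Bounds with Stored Objectives

Suppose now that the player can keep the gradient oracle of a past round and call it again. The parameters remain hidden, and **all** calls are counted, including those to stored objectives. For an integer $M\ge2$, put $\eta_M=r/(2\log(2M))$.

**Theorem 3.** *Let Assumptions 1 and 2 hold and let $k=\infty$. With stored objectives, the following hold for every parameter sequence.*

*(a) If $N(\eta_M)\le M$, a deterministic algorithm given $\mathcal X,L,\varepsilon,M$ makes at most*

$$T(1+\log M)+3KM^3$$

*calls in total.*

*(b) Let $b$ divide $T$, let $2\le M\le T$, and put $\delta=\eta_M/3$. A randomized algorithm given $\mathcal X,L,\varepsilon,M,b,T$ satisfies, simultaneously for all models $Q$ on $\Theta^b$,*

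$$\mathbb E[\text{calls}]\le T+\mathcal S_\delta(Q)+O\Big(\frac{bN(\delta)(K+\log M)}M\,T+3^bKM^{5b+7}\Big).$$

*The implied constant is absolute.*

Neither bound involves the dimension $n$. For fixed $m,R,D$ and $\varepsilon\to0$, part (a) applies with $M=O\big((\varepsilon^{-1}\log^2(1/\varepsilon))^m\big)$. After a one-time cost polynomial in $1/\varepsilon$, an arbitrary sequence from an unknown $m$-parameter family thus costs $(1+o(1))\,m\log(1/\varepsilon)$ calls per round, in place of order $\varepsilon^{-1/2}$.

In part (b), $N(\delta)$ grows only polylogarithmically with $M$. For fixed $b$ and any $\gamma\in(0,1)$, a suitable $M$ makes the overhead at most $\gamma T$ once $T$ exceeds a polynomial in $N(\delta)$, $K$ and $1/\gamma$. We have not optimized its degree.

Both algorithms keep a *library* $V$ of stored objectives. In the analysis we identify each of them with its hidden parameter. The following lemma compiles Majority Descent into a small search tree.

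**Lemma 3.** *Let $1\le|V|\le M$, and let $w$ be a probability vector on $V^b$ with all entries at least $\alpha>0$. With at most $3^bKM^b\alpha^{-2}$ calls to the library, or $2KM/\alpha$ if $b=1$, one can build a search procedure for blocks of $b$ rounds with these properties.*

*(i) It either aborts after at most $1+\log(1/\alpha)$ misses, or obtains a hit in every round and returns a nonempty $C\subseteq V^b$ after at most $\log(1/w(C))$ misses.*

*(ii) If $v\in V^b$ is within $\eta_M$ of the true block in every coordinate, then it does not abort and $v\in C$.*

The returned set $C$ takes the place of the parameter that is never observed. The cost $-\log w(C)$ is convex in $w$; it is the loss of Cover's portfolio problem [22] with returns in $\{0,1\}$. The model can therefore be learned by online gradient descent, which we run in batches so that the tree is rarely rebuilt.

## V. Lower Bounds

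Some families are easy, for example when one gradient identifies the parameter. In the worst case, however, one call per bit is needed already on an interval.

**Theorem 4.** *Let a stationary process take $N\ge2$ values and have entropy rate $h$, and let $\varepsilon<1/(8N)$. There is a strongly convex family on $\mathcal X=[0,1]$, satisfying Assumptions 1 and 2 with $L=1$, for which every randomized algorithm needs at least*

$$h+1-\log\big(e(h+1)\big)$$

*expected gradient calls to obtain a hit in any given round. This holds even if the algorithm knows $f$, the law of the process and all past parameters. For an i.i.d. process, the family can be chosen so that at least $h-1$ expected calls are needed.*

The proof reduces each call to a comparison, as in the binary search reduction of [15], and then uses standard source coding arguments (compare [23]). The next example shows that smoothness cannot be dropped from the upper bounds.

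**Example 3.** Let $v_1,\dots,v_N$ be the unit vertices of a regular simplex centered at the origin. On the unit ball, let $f(x,i)=\max_{j\ne i}\langle v_j,x\rangle$. Its minimum is at most $f(v_i,i)=-1/(N-1)$.

Let $j(x)$ be the least index that maximizes $\langle v_j,x\rangle$ over all $j$. Since $\sum_jv_j=0$, the inequality $f(x,i)<0$ forces $j(x)=i$. Whenever $j(x)\ne i$, an oracle may return the subgradient $v_{j(x)}$, which reveals only that $i\ne j(x)$. For uniform $i$, an error below $1/(N-1)$ therefore takes order $N$ expected calls, although the entropy is $\log N$.

## VI. Conclusion

For smooth convex parametrizable objectives, the long-run price of following the minimizer is at most one gradient per round plus one gradient per bit of unpredictability. This can be achieved without observing the parameter or knowing how it enters the objective, and the price per bit is optimal in the worst case.

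Several questions remain. Our polynomial bounds need stored objectives, and we do not know whether this is necessary. We assume exact gradients, and our lower bound does not cover oracles that also return function values. The additive logarithmic gap for dependent processes is also open.

## Appendix

### A. Proof of Lemma 2

Put $\xi=2r=D2^{-J}$, and choose any $a_0=z_0\in\mathcal X$. In stage $j=0,\dots,J$, let $\nu_j=2^{J-j}$ and $x_0^j=z_j$. Writing $y_i^j$ for the answer at $x_i^j$, iterate

$$x_{i+1}^j=\frac{\nu_jy_i^j+a_j}{\nu_j+1},\qquad0\le i<6\nu_j.$$

Then set $z_{j+1}=x^j_{3\nu_j}$ and $a_{j+1}=(a_j+z_{j+1})/2$. All these points lie in $\mathcal X$, and there are $6\sum_j\nu_j<K$ queries. We claim that

$$\|x_i^j-z_j\|\le7\xi\nu_j\qquad(0\le i\le6\nu_j).\tag{4}$$

This holds for $j=0$ because $\xi\nu_0=D$. Assume it for some $j<J$. Drop the index $j$, and use primes for stage $j+1$. The hypothesis on the answers gives

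$$\|x_{i+1}-x_{l+1}\|\le\frac\nu{\nu+1}\big(\|x_i-x_l\|+\xi\big).$$

Apply this $3\nu$ times and use $(\nu/(\nu+1))^\nu\le1/2$. For $0\le i\le3\nu$ we obtain

$$\|x_{3\nu+i}-z'\|\le\xi\nu+\tfrac18\|x_i-x_0\|\le2\xi\nu.\tag{5}$$

Since $\nu'=\nu/2$, the recursions of the two stages can be written as

$$(\nu+2)x'_{i+1}=\nu y'_i+a+z',\qquad(\nu+2)x_{3\nu+i+1}=\nu y_{3\nu+i}+a+x_{3\nu+i+1}.$$

Let $\Delta_i=\|x'_i-x_{3\nu+i}\|$. Subtracting and using (5) gives $(\nu+2)\Delta_{i+1}\le\nu\Delta_i+3\xi\nu$ for $i<3\nu$. As $\Delta_0=0$, we have $\Delta_i\le3\xi\nu/2$ for $i\le3\nu=6\nu'$. Adding (5) gives $\|x'_i-z'\|\le7\xi\nu'$, which proves (4).

Now let $e_j=\|a_j-z_j\|/\nu_j$. Then $e_0=0$, and (4) gives $e_{j+1}=\|a_j-z_{j+1}\|/\nu_j\le e_j+7\xi$. In the last stage $\nu_J=1$ and $y_0^J=2x_1^J-a_J$. Therefore

$$\|y_0^J-z_J\|\le14\xi+7J\xi=(14J+28)r\le\varepsilon-r.\qquad∎$$

### B. Proofs of Theorem 2 and Corollary 1

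The *outcome* of a call is the symbol "hit" or, for a miss, the response rounded to $Z$. A *plan* consists of a block length and a finite table that maps strings of outcomes to points of $Z$. In each block, the plan looks up the string of outcomes so far and calls at the listed point. If the string is absent, it finishes the block using the procedure of Lemma 2 in each remaining round, subject to the cap.

There are countably many plans. Each has a known bound on its calls per block, and its behavior in a block depends only on the objectives of that block.

*A good plan exists.* Fix $f$, a model $Q$ on $\Theta^b$ and $\gamma\in(0,1)$. Let $U$ be uniform on a finite $\varepsilon/6$-net of $\Theta^b$. Run Algorithm 1 on each block with the model $(1-\gamma)Q+\gamma U$. By Theorem 1, the number of calls is bounded uniformly over blocks. Each query is determined by the preceding outcomes, so this algorithm coincides with a plan on this family. It makes at most

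$$\mathcal S_{\varepsilon/6}(Q)+\frac Tb\log\frac1{1-\gamma}\tag{6}$$

misses.

*One algorithm matches every plan.* We use the following fact [24, Theorem 3.1]. With $j$ arms and losses in $[0,1]$ fixed in advance, anytime Exp3 has expected regret at most $2\sqrt{sj\ln j}$ after any number $s$ of plays.

Enumerate the plans. Let $\ell_j$ be the product of the block lengths of the first $j$ plans, and let $c_j$ bound the misses of each of them in $\ell_j$ rounds. Put $A_j=c_j+c_j^2j^2\ln j$. Choose $0=T_1<T_2<\cdots$ so that $\ell_j$ divides $T_j$, and $T_j\ge j\sum_{i\le j}A_i$ for $j\ge2$.

In rounds $T_j+1,\dots,T_{j+1}$, run a fresh copy of Exp3 over the first $j$ plans. One play lasts $\ell_j$ rounds, and its loss is the number of misses divided by $c_j$. After $t$ rounds of this stage, the expected excess of misses over any of these plans is at most

$$c_j\big(1+2\sqrt{tj\ln j}\big)\le t/j+A_j.$$

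Sum over the stages up to time $T$. The terms $t/j$ total $o(T)$, and so do the terms $A_j$ by the choice of $T_j$. The stages before a given plan becomes available contribute a constant. The expected excess over every fixed plan is thus $o(T)$, uniformly over sequences.

Combining this with (6) and letting $\gamma\to0$ proves the first claim of Theorem 2. For the second, take expectations, use stationarity, and take the infimum over $b$ and $Q$. Other horizons are covered because the number of misses is nondecreasing in $T$. ∎

For Corollary 1, take $k=1$ and enumerate the plans for all accuracies $\varepsilon=2^{-i}D$. Replace the number of misses by the sum of the residuals $\|x_t-\Phi_{\theta_t}(x_t)\|$, which is observed and bounded. A residual is at most $\varepsilon$ on a hit and at most $D$ on a miss. The same proof bounds the upper limit of the expected average residual by $\varepsilon+Dh$ for each such $\varepsilon$, and hence by $Dh$. By (2), the regret in a round is at most $G+LD$ times its residual.

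For the converse, let the process be finite-valued with $h>0$. Take $f(x,\theta)=(x-a(\theta))^2/2$, where $a$ maps its values injectively into $[0,1]$. Rounding $x_t$ gives a prediction of $\theta_t$ from the past. Since $H(\theta_t\mid\theta_1,\dots,\theta_{t-1})\ge h$, Fano's inequality bounds its error probability away from zero. The expected regret is therefore linear. ∎

### C. Proof of Lemma 3

Write $\eta=\eta_M$. A node of the tree is a pair $(j,C)$, where $j\le b$ is a round of the block and $C=U_1\times\dots\times U_b\subseteq V^b$ is nonempty. The root is $(1,V^b)$.

*The query point of a node.* Let $\mu$ be the $j$th marginal of $w(\cdot\mid C)$. Run the procedure of Lemma 2. At each query $x$, compute $\Phi_u(x)$ for all $u\in U_j$. If one of these points is a far majority answer of radius $r$, give it as the answer. Otherwise stop, and assign $x$ to the node. By (3) and Lemma 2, the queries cannot all receive far majority answers, so we do stop. The cost is at most $K|U_j|\le K|C|$ calls.

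*The children of a node.* We use ball growing, as in [25]. Start with $E=U_j$, and repeat the following while $E$ is nonempty. Pick $u_0\in E$, put $c=\Phi_{u_0}(x)$, and define

$$E_l=\{u\in E:\|\Phi_u(x)-c\|\le2l\eta\}.$$

Take the least $l\ge0$ with $|E_{l+1}|\le2|E_l|$. Record a *gate*, namely the closed ball with center $c$ and radius $(2l+1)\eta$, together with the set $E_{l+1}$. Then delete $E_l$ from $E$.

The minimality of $l$ gives $2^l\le M$, so $2(l+1)\eta\le r$. The deleted sets are disjoint, so the recorded sets have total size at most $2|U_j|$.

Keep only the gates with $\|c-x\|>\varepsilon-r$. Each gives a *miss child* $(j,C')$, where $C'$ is obtained from $C$ by replacing $U_j$ with the recorded set. By the choice of $x$, the center $c$ is not a majority answer. All responses in the recorded set lie within $r$ of $c$, so

$$w(C')\le w(C)/2.\tag{7}$$

If $j<b$, the node also has the *hit child* $(j+1,C)$.

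*The search.* At a node, call the current objective at $x$. On a hit, move to the hit child, or return $C$ if $j=b$. On a miss, move to the child of the first kept gate that contains the response, and abort if there is none. Property (i) follows from (7) and $w(C)\ge\alpha$.

For (ii), suppose that $v\in C$ and that the call is a miss with response $y$. By (1), $\|y-\Phi_{v_j}(x)\|\le\eta$. The gate recorded when $v_j$ was deleted therefore contains $y$. Every gate containing $y$ is kept, because its radius is at most $r$ and $\|y-x\|>\varepsilon$. So the search does not abort here.

The first gate containing $y$ was recorded while $v_j$ was still in $E$. For that gate, $\|\Phi_{v_j}(x)-c\|\le(2l+2)\eta$, so $v_j\in E_{l+1}$. Thus $v$ belongs to the chosen child, and (ii) follows by induction.

*The cost.* Call $|C|$ the size of a node. The children of a node have total size at most $3|C|$. By (7), the depth is at most $b-1+\log(1/\alpha)$. The sizes of all nodes therefore sum to at most

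$$M^b\,3^{b+\log(1/\alpha)}\le3^bM^b\alpha^{-2}.$$

If $b=1$, there are no hit children. The factor per level is then $2$, and the sum is at most $2M/\alpha$. Multiplying by $K$ gives the stated bounds. ∎

### D. Proof of Theorem 3

*Part (a).* Start with an empty library. Use Lemma 3 with $b=1$, uniform $w$ and $\alpha=1/M$. If the library is empty or the search aborts, solve the round by Lemma 2, add its objective to the library, and rebuild the tree.

By property (ii), each added parameter is more than $\eta_M$ from all earlier ones. Hence there are at most $N(\eta_M)\le M$ additions. Each costs at most $K+2KM^2\le3KM^2$ calls. Each search, including one that aborts, costs at most $1+\log M$ calls.

*Part (b): the algorithm.* Put

$$\alpha=M^{-b-1},\qquad A=3^bKM^{3b+2},\qquad\beta=MA,\qquad\Gamma=2/\alpha.$$

Draw $M$ times independently and uniformly from $\{1,\dots,T\}$. The library for a block consists of the objectives at the drawn times in earlier blocks. While it is empty, solve each round by Lemma 2. The remaining blocks form at most $M$ *epochs*, on each of which the library $V$ is constant.

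Within an epoch, maintain a probability vector $p$ on $V^b$, initially uniform, and put

$$w_p=(1-1/M)\,p+(1/M)\,\mathrm{Unif}(V^b).$$

All entries of $w_p$ are at least $\alpha$. Split the epoch into batches of $\beta$ blocks, the last possibly shorter. At the start of each batch, build the tree for $w_p$ with at most $A$ calls, and use it throughout the batch. After an abort, finish the block by Lemma 2.

If block $s$ returns $C_s$, define $\ell_s(p)=-\log w_p(C_s)$. If it aborts, define $\ell_s=0$. After batch $i$, take one projected gradient step on the sum of its losses, with step size $\sqrt2/(\beta\Gamma\sqrt i)$.

*The cost of learning and rebuilding.* Each $\ell_s$ is convex, with gradient norm at most $\sqrt{|C_s|}/(\alpha|C_s|\ln2)\le\Gamma$. We use the following bound [2], [26, Theorem 3.1]. On a convex set of diameter at most $D_0$, for any convex losses with gradients bounded by $G_0$, online gradient descent with steps $D_0/(G_0\sqrt i)$ has regret at most $\frac32G_0D_0\sqrt I$ after $I$ steps. This bound is deterministic, so it does not matter that our losses depend on the iterates.

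An epoch with $S$ blocks has $I\le S/\beta+1$ batches. Its regret against any fixed $p^*$ is at most

$$3\beta\Gamma\sqrt I\le\beta I/M+3M\beta\Gamma^2\le S/M+A+3M\beta\Gamma^2.$$

Its trees cost at most $AI\le S/M+A$ calls. Over all epochs, these two costs total

$$2T/M+O\big(3^bKM^{5b+7}\big).\tag{8}$$

*The comparator.* Fix $Q$ and an epoch. Let $\pi:\Theta^b\to V^b$ replace each coordinate by its first nearest library element, and let $p^*$ be the image of $Q$ under $\pi$. Call a block *covered* if each of its parameters is within $\delta$ of a library element.

Suppose that block $s$ is covered. By (ii) it does not abort. If $u\in B_\delta(\theta^{(s)})$, then each coordinate of $u$ is within $2\delta$ of the library. Hence $\pi(u)$ is within $3\delta=\eta_M$ of $\theta^{(s)}$, and (ii) gives $\pi(u)\in C_s$. It follows that $p^*(C_s)\ge Q(B_\delta(\theta^{(s)}))$. Since $-\log(1-1/M)\le2/M$,

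$$\ell_s(p^*)\le\log\frac1{Q(B_\delta(\theta^{(s)}))}+\frac2M.\tag{9}$$

*Uncovered blocks.* On an uncovered block of an epoch, $\ell_s(p^*)\le\log(1/\alpha)$. A block that aborts, or that has an empty library, is uncovered and incurs at most $1+\log(1/\alpha)+bK$ misses. Each uncovered block therefore contributes $O(b(K+\log M))$.

Partition $\Theta$ into $N(\delta)$ cells of diameter at most $\delta$. Fix a cell, and list the blocks that contain a parameter in it. The $(i+1)$st listed block is preceded by at least $i$ rounds with parameter in the cell. Its library has no element of the cell with probability at most $(1-i/T)^M$. The expected number of uncovered blocks is thus at most

$$N(\delta)\sum_{i=0}^T(1-i/T)^M\le N(\delta)\Big(1+\frac T{M+1}\Big)\le\frac{2N(\delta)T}M.\tag{10}$$

*The total.* The calls consist of $T$ hits, the misses, and the calls that build trees. By (i), a block that returns a set incurs at most $\ell_s(p)$ misses, where $p$ is the current iterate. The terms of the surprise are nonnegative, so combining (8), (9) and (10) proves the bound. ∎

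### E. Proof of Theorem 4

Label the values $1,\dots,N$, in order of decreasing probability in the i.i.d. case. Put $a_i=(i-\frac12)/N$, and define $f$ by

$$\partial_xf(x,i)=\operatorname{clip}\Big(\frac{x-a_i}2\Big)+\frac\varepsilon2\Big(x-\frac12\Big),$$

where $\operatorname{clip}$ is the projection onto $[-2\varepsilon,2\varepsilon]$. Each function is $1$-smooth and $\varepsilon/2$-strongly convex. Assumption 2 holds because the parameter set is finite.

For a call at $x\in[0,1]$, let $a_j$ be a point nearest to $x$, with ties broken by a fixed rule. If the true parameter is $i\ne j$, then $|x-a_i|\ge1/(2N)>4\varepsilon$. The gradient is then

$$2\varepsilon\operatorname{sign}(j-i)+\tfrac\varepsilon2\big(x-\tfrac12\big).$$

The gradient step moves toward $a_i$ by between $7\varepsilon/4$ and $9\varepsilon/4$, so it stays in $[0,1]$. The call is therefore a miss, and it reveals only the sign of $j-i$.

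Let $q$ count the calls in round $t$ up to and including the first one with $j=\theta_t$. A hit needs at least $q$ calls, and we may assume that $\bar q=\mathbb Eq$ is finite. Given the past parameters and the algorithm's random choices, the string of $q-1$ signs determines $\theta_t$. A positive integer random variable with mean $\bar q$ has entropy at most $\log(e\bar q)$. Hence

$$h\le H(\theta_t\mid\theta_1,\dots,\theta_{t-1})\le\bar q-1+\log(e\bar q).$$

If $\bar q\le h+1$, this gives $\bar q\ge h+1-\log(e(h+1))$. Otherwise that bound is immediate.

Now let the process be i.i.d. with probabilities $p_1\ge\dots\ge p_N>0$. Fix the past and the random choices, and omit comparisons whose result is already implied. What remains is a binary search tree on $1,\dots,N$. If $q_i$ is the depth of $i$, counting the root as $1$, then parameter $i$ costs at least $q_i$ calls.

Let $P_i$ consist of the left child of $i$ and the nodes reached from it by repeatedly moving right. It is empty if $i$ has no left child. The empty leaf immediately to the left of $i$ lies $q_i+|P_i|$ edges from the root. These leaves are distinct, so Kraft's inequality gives

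$$h\le\sum_ip_i\big(q_i+|P_i|\big).$$

The sets $P_i$ are disjoint, and every $j\in P_i$ satisfies $j<i$ and hence $p_j\ge p_i$. Therefore $\sum_ip_i|P_i|\le1$, and $\sum_ip_iq_i\ge h-1$. Averaging over the past and the random choices completes the proof. ∎
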